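# Recombination and the cost of testing all closed connected subgraphs: a phase transition in coalescent De Bruijn graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacterial genome-wide association studies can represent a polymorphic gene by a single covariate, built from a closed connected subgraph of a De Bruijn graph. The running time and the power of this approach depend on how many subgraphs remain after Tarone's testability filter. Here, we show that this number undergoes a phase transition governed by recombination. We consider $n=\lceil L^a\rceil$ genomes of length $L$, for a fixed $a>0$. They evolve on a Kingman genealogy, with infinite-sites mutation, no repeats, and imports of sequence at a rate proportional to $(\log L)^{-\gamma}$. All results hold with probability tending to one. If $\gamma>1$, there are at most $L^{1+o(1)}$ closed connected subgraphs, so testing them all costs little more than testing single $k$-mers. If $0\le\gamma<1$ and the phenotype is roughly balanced, Tarone's correction factor is superpolynomial in $L$, though at most quasi-polynomial. At any fixed positive recombination rate, no better calibration of a common threshold removes this loss. For a balanced phenotype independent of the genomes, even the exact permutation threshold is smaller than every fixed power of $1/L$.

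## 1 Introduction

Bacterial genome-wide association studies (GWAS) commonly test the presence of $k$-mers for association with a phenotype such as antibiotic resistance [Jaillard et al., 2018]. When a causal gene exists in several versions, its signal is spread over many $k$-mers. Roux de Bézieux et al. [2022] proposed to gather this signal by testing every closed connected subgraph (CCS) of the De Bruijn graph. Their method, CALDERA, enumerates CCSs and discards those which cannot reach significance, following Tarone [1990].

The approach rests on an expectation about genomic data. A growing subgraph should soon be present in every genome, at which point it is untestable, so few tests should remain. The experiments leave this in doubt. For 280 *Pseudomonas aeruginosa* genomes, the short version of the CALDERA paper had to stop after five levels of its search tree. This raises two questions. When is the number of tests small? When it is large, could a better enumeration scheme or a sharper threshold repair the method?

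Earlier work does not address these questions. Enumeration algorithms [Boley et al., 2010, Sese et al., 2014, Haraguchi and Nagamochi, 2020] list CCSs without bounding their number, which can be exponential in the sample size. Testability [Terada et al., 2013] and permutation methods [Westfall and Young, 1993, Llinares-López et al., 2015] compute a threshold without predicting its size. Probabilistic studies of related genomes have treated bubble lengths in the De Bruijn graph [Minkin et al., 2013] and gene frequencies under horizontal transfer [Baumdicker and Pfaffelhuber, 2014]. We know of no published analysis of the number of CCSs in a population model.

**Contributions** We answer both questions for the coalescent model of Section 2.1, with polynomially many genomes. Up to subpolynomial factors in $\log L$, the transition occurs at one import per $k$-mer length in the whole genealogy. Below it, CCSs are almost linear in number (Theorem 1). Above it, superpolynomially many are testable (Theorem 2). At a fixed positive recombination rate, every valid common threshold is superpolynomially small (Theorem 3). In all regimes, the number of CCSs is at most quasi-polynomial (Theorem 4).

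**Notation and goal** Each node $v$ of a graph $\mathcal G$ has a set $\mathcal I(v)\subseteq\{1,\dots,n\}$ of samples that carry it. The *pattern* of a subgraph $\mathcal S$ is $\mathcal I(\mathcal S)=\bigcup_{v\in\mathcal S}\mathcal I(v)$. It is *full* if it contains every sample.

**Definition 1.** A connected subgraph is *closed* if adding any neighbouring node enlarges its pattern. The set of CCSs is denoted by $\mathcal C$.

Every connected subgraph lies in a unique CCS with the same pattern, called its closure. In particular, distinct CCSs with the same pattern are disjoint.

Sample $i$ has a phenotype $y_i\in\{0,1\}$, and $n_1=\sum_i y_i$. Patterns are tested with Fisher's two-sided exact test, and $p^\star(\mathcal S)$ is the smallest p-value compatible with the margins. Fix a family-wise error rate (FWER) level $\alpha\in(0,1)$. Tarone's factor $k_0$ is the least positive integer $t$ such that at most $t$ CCSs satisfy $p^\star<\alpha/t$. The procedure rejects at level $\alpha/k_0$, and $k_0\le|\mathcal C|$. Our goal is to determine how $k_0$ and $|\mathcal C|$ grow with the genome length.

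## 2 Counting the tests in a recombining population

### 2.1 De Bruijn graphs under the coalescent

We measure sequence length in units of $k$, so that a $k$-mer has length one. Sites range over $(0,L+1]$, for an integer $L$. The samples are the leaves of a Kingman coalescent tree $T$ [Kingman, 1982]. Heights are measured from the leaves, $n(t)$ is the number of lineages at height $t$, and $|T|$ is the total branch length. A sequence is a set of mutations, and the root has the empty sequence. Two independent Poisson processes of *events* act along $T$.

- *Mutations* occur at rate $\theta>0$ per unit of branch length and of sequence. Each adds a new element, at its own site, to the sequence of its lineage.
- *Imports* occur at rate $\rho$ per unit of branch length and of starting site, the latter ranging over $\mathbb R$. An import has a *tract* $(b,b']$ whose length is exponential with mean $\delta>0$. It also has a *donor*, chosen uniformly among the lineages at the same height. The recipient's mutations in the tract are replaced by those of the donor.

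The tracts follow Wiuf and Hein [2000] and the choice of donor follows Linz et al. [2007]. Didelot et al. [2010] use a closely related model for bacteria.

**Definition 2.** The *$k$-mer* of a sequence at position $x\in[0,L)$ is the set of its mutations with sites in the window $(x,x+1]$. Cut $[0,L)$ into half-open *cells* at the integers, and at $s-1$ and $s$ for every mutation site $s$. A node of $\mathcal G$ is a cell together with a $k$-mer that some sample has on this cell. Nodes in consecutive cells are adjacent if some sample carries both.

This is the De Bruijn graph of a genome without repeats, in the infinite-sites limit. Compacting adjacent nodes that have the same pattern does not change $\mathcal C$.

Throughout, $a,\theta,\delta,\rho_0>0$ and $\gamma\ge0$ are fixed, $L\to\infty$, and

$$n=\lceil L^a\rceil,\qquad \rho=\rho_0(\log L)^{-\gamma}.$$

We write $\Lambda=\log L$ and $\lambda=\log\Lambda$, and abbreviate "with probability tending to one" to w.h.p. Since $|T|$ has order $\Lambda$, the number of imports per $k$-mer length has order $\Lambda^{1-\gamma}$.

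### 2.2 Rare recombination leaves almost linearly many tests

We first confine subgraphs to short regions. For an integer $z$, call the stretch $(z,z+15]$ a *barrier* if two conditions hold. No import modifies any sequence on it, and no root-to-leaf path of $T$ carries three mutations with sites in it.

**Lemma 1.** *If $(z,z+15]$ is a barrier, every connected subgraph with a node before position $z$ and a node after position $z+14$ has a full pattern.*

Now fix a *region*, that is, an interval of positions with integer endpoints. Its events are those whose site or tract meets one of its windows. Cutting $T$ at these mutations and recipients leaves components on which the sequence of the region is constant. We call them *haplotypes*. They form a rooted tree $H$ whose edges are the events.

For a mutation $e$ at site $s_e$, let $W_e=[s_e-1,s_e)$. For an import $e$, let $W_e$ be the set of positions in the region whose window meets the tract. Given a connected subgraph $\mathcal S$ in the region, let $J(u)$ be the set of positions at which the $k$-mer of haplotype $u$ is a node of $\mathcal S$. A sample belongs to $\mathcal I(\mathcal S)$ exactly when its haplotype has $J(u)\neq\emptyset$. Moreover,

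$$J(u)\setminus W_e=J(u')\setminus W_e\quad\text{for every edge } e=uu' \text{ of } H. \tag{1}$$

The *state* of $u$ is "empty" if $J(u)=\emptyset$, and "wide" if $J(u)$ lies in no interval of length one. Otherwise $u$ is *narrow*, and its state is the smallest interval containing $J(u)$.

Designate as *terminal* any set of mutations that have no event of the region, and no donor of such an event, below them. Let $H_0$ be $H$ without the terminal edges and their lower ends. A subtree $B$ of $H_0$ is *sparse* if its edges are mutations whose sites are pairwise more than 10 apart. A vertex of $B$ is a *port* if it is the top vertex of $B$, contains a donor, or is incident to an edge of $H_0$ outside $B$.

**Lemma 2.** *Let $\mathcal S$ be a connected subgraph in the region.*

*(i) Let $\nu$ be a terminal edge from $u$ down to $u'$, and suppose that some node of $\mathcal S$ does not contain $\nu$. Then $J(u')=\emptyset$ if and only if $J(u)\subseteq W_\nu$.*

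*(ii) In a sparse subtree with $f$ ports, the state changes across at most $2f+1$ edges.*

The states on $H_0$ therefore essentially determine the pattern, and they change rarely. When imports are rare, this gives every pattern a short description.

**Theorem 1.** *In the model of Section 2.1 with $\gamma>1$, w.h.p.*

$$k_0\le|\mathcal C|\le L\exp\!\Big(O\Big(\frac{\Lambda\log\lambda}{\lambda}\Big)\Big)=L^{1+o(1)},$$

*and $\mathcal C$ can be listed from $\mathcal G$ in time $nL^{1+o(1)}$.*

### 2.3 Frequent recombination lets subgraphs percolate

Recent imports can place two neighbouring mutations from unrelated lineages in the same genome. When $\gamma<1$, this happens for almost all neighbouring pairs of moderately rare mutations, and almost every window contains such a mutation. A connected subgraph can then travel a long way, from one mutation to the next, while avoiding a positive fraction of the samples. Branches along the way can be added independently of each other.

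**Theorem 2.** *In the model of Section 2.1 with $0\le\gamma<1$, w.h.p. every phenotype with $n/3\le n_1\le2n/3$ has*

$$k_0\ge\exp\big((\log L)^{1+\theta(1-\gamma)/400}\big).$$

*At least this many distinct patterns have $p^\star\le e^{-\sqrt n}$.*

A large $k_0$ might only reflect a conservative union bound over nearly identical patterns. At a fixed recombination rate, the next result excludes this explanation.

**Theorem 3.** *In the model of Section 2.1 with $\gamma=0$, let the $y_i$ be fair coin flips, independent of each other and of the genomes. Then w.h.p. some CCS has p-value at most*

$$\tau=\exp\big(-(\log L)^{1+\theta/1200}\big).$$

*Consequently, consider any threshold common to all CCSs, chosen from the genomes and $n_1$, that controls the FWER at level $\alpha$ conditionally on them under this null. It is w.h.p. smaller than $\tau$. This includes the exact Westfall–Young threshold.*

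### 2.4 A quasi-polynomial upper bound

**Theorem 4.** *In the model of Section 2.1 with any $\gamma\ge0$, w.h.p. $\mathcal G$ has $L^{1+o(1)}$ nodes and*

$$|\mathcal C|\le\exp\big((\log L)^{6+90\theta+6(15+\delta)\rho_0}\big).$$

For fixed $\rho$ and $\delta$, Theorems 2 and 4 show that $\log\log k_0/\log\log L$ lies between two increasing linear functions of $\theta$. We have not optimized the constants.

## 3 Consequences for bacterial GWAS

### 3.1 Running time

When $\gamma>1$, exhaustive testing is feasible and pruning is not even needed. When $\gamma<1$, the patterns of Theorem 2 are testable at the final threshold, since Theorem 4 gives $\alpha/k_0>e^{-\sqrt n}$. Any scheme that visits all testable CCSs then takes superpolynomial time, whatever its order of exploration.

### 3.2 Power

Take a balanced study and a subgraph carried by $x\le(\log L)^{O(1)}$ cases and no control. Its p-value is $2^{-x+O(1)}$. A Bonferroni correction over single nodes requires only $(1+o(1))\log_2L$ carriers. When $\gamma>1$, the same number suffices for Tarone's procedure over all CCSs. When $\gamma<1$, that procedure misses the subgraph even with $(\log L)^{1+c}$ carriers, for some $c>0$. At a fixed recombination rate, so does permutation calibration under the null of Theorem 3.

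## 4 Discussion

In this model, recombination decides whether all CCSs can be tested at little cost. Our lower bounds use a single region of polylogarithmic length, which degrades the threshold for the entire genome. This argues for corrections that vary by region or by subgraph, to which Theorem 3 does not apply. Since $\theta$ is proportional to $k$, the bounds also suggest that shorter words reduce the burden, as long as they do not create repeats.

The results are asymptotic. The model has no repeats, accessory genes or recurrent mutations, so it does not establish what limited the *P. aeruginosa* analysis. The critical case $\gamma=1$, the exact exponents, and the permutation threshold for $0<\gamma<1$ remain open.

## S-1 Proofs

Constants $c,C>0$ and those in $O(\cdot)$ depend only on the fixed parameters, and $L$ is large. The *point* of an event is the location in $T$ of the mutation or of the recipient. An event *precedes* another if its point is a strict ancestor of the other's point or donor. We use three standard facts.

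**(F1)** Suppose a Poisson process has on average $\mu$ points, or $\mu$ pairs, of a given kind. The probability of $j$ such points, or of $j$ disjoint such pairs, is at most $\mu^j/j!\le(e\mu/j)^j$. This follows from the multivariate Mecke formula [Last and Penrose, 2017].

**(F2)** Consider the events of height below $h$ that meet an interval of sites of length $w\ge1$. The expected number of pairs in which one precedes the other is $O(w^2|T|h)$. Indeed, there are $O(w|T|)$ events on average, and each has at most two ancestral lineages, of length at most $h$ below that height.

**(F3)** If the number of cases in a pattern exceeds its hypergeometric mean by $D>0$, Fisher's p-value is at most $(n+1)e^{-2D^2/n}$. The observed table has probability at most $e^{-2D^2/n}$ by Hoeffding [1963], and the p-value sums at most $n+1$ tables that are no more likely.

### S-1.1 Lemma 3: regularity of the genealogy

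Fix $\varepsilon>0$. A point at height $t$ is *thick* if, at every lower height, its descendants form a fraction at least $t\Lambda^{-\varepsilon}$ of the lineages.

**Lemma 3.** *The following hold w.h.p.*

*(a) $|T|\le3a\Lambda$. For every $t\le1/\lambda$, the length of $T$ above height $t$ is at most $3\log(1/t)$.*

*(b) $1/t\le n(t)\le3/t$ for $n^{-1/2}\le t\le1/\lambda$.*

*(c) The lineages at height $1/\lambda$ split into four families $F_0,\dots,F_3$, each ancestral to at least a fifth of the lineages at every lower height.*

*(d) For any fixed $C$, the points with height in $[\Lambda^{-C},1/\lambda]$ that are not thick have total length at most $\Lambda^{-\varepsilon/3}$.*

**Proof.** We use the standard construction of the coalescent [Berestycki, 2009]. Starting from two lineages, repeatedly split a uniformly chosen lineage. The stage with $j$ lineages lasts an independent exponential time $\tau_j$ of rate $\binom j2$. Stopping at $n$ lineages gives $T$. Almost surely,

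$$j\sum_{i\ge j}\tau_i\to2,\qquad \frac1{\log j}\sum_{i\le j}i\tau_i\to2.$$

If $n(t)=j$, then $\sum_{j<i\le n}\tau_i\le t\le\sum_{i\ge j}\tau_i$. These relations give $n(t)\le 3/t$ for all small $t$, and then (a) and (b).

The descendants of the lineages at stage $j$ evolve as a Pólya urn. Their shares are martingales whose limits are uniform on the simplex. The largest limit decreases to zero almost surely as $j\to\infty$. Choose a stage where all limits are below $1/100$, and group its lineages into four families with limiting shares at least $0.24$. This gives (c).

For (d), condition on the times $\tau_j$. The share $X_i$ of one lineage of stage $j$ has a Beta$(1,j-1)$ limit, so $X_i^{-1/2}$ is a submartingale with mean at most $\sqrt{\pi j}$. Doob's inequality gives $\mathbb P(\inf_iX_i<x)\le\sqrt{\pi jx}$. By (b), each point in (d) fails to be thick with probability $O(\Lambda^{-\varepsilon/2})$. These points have total length $O(\lambda)$, and Markov's inequality concludes. ∎

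From now on, we condition on a tree satisfying Lemma 3.

### S-1.2 Lemma 1: crossing a barrier covers every sample

We consider only mutations with sites in the barrier. Each sample carries exactly those on its root-to-leaf path, hence at most two.

Let $Q$ be one of the intervals $[z,z+4)$, $[z+5,z+9)$ and $[z+10,z+14)$. The subgraph contains a path that crosses $Q$ and stays within it. We claim that some node of this path has an empty $k$-mer.

Suppose not. Map each mutation to the oldest mutation on its path to the root, possibly itself. The mutations of one sample have the same image, and adjacent nodes share a sample. All mutations on the path in $Q$ therefore have one image $\mu$.

One side of $Q\setminus W_\mu$ has length at least $3/2$, and a subpath crosses that side within it. Each node of this subpath contains exactly one mutation, as its carriers also have $\mu$ and the node does not contain $\mu$. Adjacent nodes contain the same mutation $\nu$, because their common sample has only two. This contradicts $|W_\nu|=1$.

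The subgraph thus has empty $k$-mers in three disjoint windows. Every sample has no mutation in at least one of them, so it carries one of these three nodes. ∎

### S-1.3 Lemma 2: states change rarely

**Proof of (i).** If $J(u)\not\subseteq W_\nu$, then $J(u')\ne\emptyset$ by (1). Conversely, suppose that $J(u)\subseteq W_\nu$ and $J(u')\neq\emptyset$. Then $J(u')\subseteq W_\nu$, so some node of $\mathcal S$ contains $\nu$. By connectivity, such a node is adjacent in $\mathcal S$ to a node $w$ without $\nu$. Their common sample carries $\nu$, so its haplotype is $u'$. The cell of $w$ then lies in $J(u')\setminus W_\nu$, a contradiction.

**Proof of (ii).** Let $B$ be the subtree. By (1), an empty vertex and a wide vertex cannot be adjacent in $B$. If $B$ has no narrow vertex, its state is therefore constant.

Otherwise, orient $B$ away from a narrow vertex $u_0$. At most one edge $e_0$ has its site within distance 4 of $J(u_0)$. Let $e=uu'$ be any other edge, with $u$ nearer to $u_0$. The sets $W_{e'}$ for $e'\in B$ are disjoint, so (1) gives $J(u)\cap W_e=J(u_0)\cap W_e=\emptyset$.

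Call $e$ *active* if $J(u')\cap W_e\neq\emptyset$. If $e$ is not active, then $J(u)=J(u')$. If it is active, the set $J$ of every vertex beyond $e$ meets $W_e$. Hence every vertex beyond two active edges is wide.

We claim that a port lies beyond each active edge $e$. Suppose not. The top vertex is a port, so the vertices beyond $e$ are those below it. Every edge of $H$ below $e$ is then in $B$ or terminal, and no donor lies below $e$. Thus $e$ and the terminal mutations below it are carried exactly by their descendants.

Let $\mathcal S'$ consist of the nodes of $\mathcal S$ that contain $e$, or contain a terminal mutation $\nu$ below $e$ with $|s_\nu-s_e|\le1$. It is nonempty because $e$ is active. Take $v\in\mathcal S'$ and a neighbour $w\in\mathcal S$. Their common sample has a haplotype $u''$ below $e$. Any position $x$ in the cell of $w$ satisfies $|x-s_e|\le3$. There are two cases.

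**Case 1: $x\in W_e$.** Then $w$ contains $e$, so $w\in\mathcal S'$.

**Case 2: $x\notin W_e$.** Then $x$ is neither in $J(u_0)$ nor in any $W_{e'}$ with $e'\in B$. By (1), no vertex of $B$ has $x$ in its set $J$. Since $x\in J(u'')$, the haplotype $u''$ is the lower end of a terminal edge $\nu$, and $w$ contains $\nu$. If $v$ contains $e$, then $W_e$ and $W_\nu$ contain consecutive cells, so $|s_\nu-s_e|\le1$. If not, $v$ contains a terminal mutation within distance 1 of $s_e$, which the common sample forces to be $\nu$. Either way, $w\in\mathcal S'$.

Connectivity now gives $\mathcal S'=\mathcal S$. But $\mathcal S$ has a node at a position of $J(u_0)$, more than 4 away from $s_e$. This contradiction proves the claim.

Apart from $e_0$, a change of state can therefore occur only at one of the first two active edges on a path from $u_0$ to a port. There are at most $2f$ such edges. ∎

### S-1.4 Theorem 1: every pattern has a short description

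Set $m=\lceil\Lambda\lambda^{90\theta+1}\rceil$ and divide the genome into blocks of length $m$, the last possibly shorter. Regions will be unions of two consecutive blocks. Each bound below fails with probability $O(L^{-3})$ for a given region, so w.h.p. all hold in every region.

**Step 1: imports and barriers.** The number $r_0$ of imports of a region is Poisson with mean $O(\rho|T|m)\le\Lambda^{1-c}$. By (F1), $r_0=O(\Lambda/\lambda)$.

Let $Y$ be the total length of their tracts within the sites of the region. Tract lengths are exponential, so $\mathbb E\,e^{Y/(2\delta)}\le\exp(O(\rho|T|m))$, which gives $Y=O(\Lambda)$. Each complete block therefore contains at least $m/20$ disjoint stretches of length 15, with integer endpoints, that meet no tract.

Condition on the imports and consider one such stretch. By Lemma 3(a), it has no mutation above height $\lambda^{-2}$ with probability at least $\lambda^{-90\theta}$. Below this height, consider two bands.

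- Between heights $\Lambda^{-2}$ and $\lambda^{-2}$, the expected number of ancestor–descendant pairs of mutations is $O(\lambda\cdot\lambda^{-2})$.
- Below height $\Lambda^{-2}$, it is $O(\Lambda\cdot\Lambda^{-2})$.

With probability at least $\lambda^{-90\theta}/2$, each root-to-leaf path thus has at most one mutation in each band and none above, and the stretch is a barrier. The stretches are independent, so every complete block contains a barrier. By Lemma 1, every connected subgraph with a non-full pattern lies in a region.

**Step 2: decomposition into sparse subtrees.** Fix a region. Let $T^+$ consist of the points of height at least $h=e^{-\lambda^2}$, together with the recipients and donors of the region's imports and all their ancestors. Its length is at most $3\lambda^2+2r_0h\le4\lambda^2$.

Mutations on $T^+$ are *upper* and the others are *low*. Let $H^+$ be the subtree of $H$ formed by the root, the imports and the upper mutations. We designate as terminal the low mutations with no mutation of the region below them. By Poisson tail bounds, $H^+$ has $\Lambda\lambda^{O(1)}$ edges and $H$ has at most $\Lambda^3$.

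Let $r_1$ count the low mutations that are not terminal. Pair each with a mutation immediately below it. These pairs form disjoint chains, from which at least $r_1/2$ disjoint pairs can be chosen. The expected number of ancestor–descendant pairs of low mutations is $O(m^2|T|h)\le e^{-\lambda^2/2}$. So (F1) gives $r_1=O(\Lambda/\lambda^2)$.

Independently of the mutations, cut $T^+$ into $O(\lambda^2\sqrt\Lambda)$ connected pieces of length at most $\Lambda^{-1/2}$. As $T^+$ is binary, this can be done by repeatedly detaching a subtree of length between $\Lambda^{-1/2}/2$ and $\Lambda^{-1/2}$.

Let $r_2$ count the upper mutations whose site is within distance 10 of another mutation in the same piece. They contain at least $r_2/3$ disjoint pairs of this kind. The expected number of such pairs is $O(m\lambda^2\Lambda^{-1/2})\le\Lambda^{2/3}$. So (F1) gives $r_2=O(\Lambda/\lambda)$.

The events in one piece form a subtree of $H$. Make each of the $r_0+r_1+r_2$ exceptional edges into a part of its own. The edges of $H_0$ are then partitioned into $q=O(\Lambda/\lambda)$ subtrees, each sparse or a single edge.

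The incidences between parts and the vertices shared by several parts form a tree, so there are at most $2(q-1)$ of them. The total number of ports is thus at most $3q+r_0$. By Lemma 2(ii), there is a deterministic $d$ of order $\Lambda/\lambda$ such that, for every connected $\mathcal S$ in the region, the state changes across at most $d$ edges of $H_0$.

**Step 3: sketches.** The *sketch* of $\mathcal S$ records:

- the set of edges of $H^+$ across which the state changes;
- for each component $Q$ left after deleting these edges, whether it is empty, wide or narrow;
- for each narrow $Q$, the integer part $z_Q$ of the left end of its interval.

The first two items have at most $(\lambda^{O(1)})^d\,3^{d+1}$ values, because $H^+$ has $d\lambda^{O(1)}$ edges.

For the third, follow a fixed depth-first tour of $H^+$ and list the narrow components in order of first visit. The first $z_Q$ has at most $2m$ values. By (1), the set $J$ at the next listed component lies in the union of $[z_Q,z_Q+2)$ and the sets $W_e$ of the edges traversed in between. Its integer part therefore has at most $2+\sum(|W_e|+2)$ values, summing over those edges.

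The tour uses each edge twice and $Y=O(\Lambda)$, so these numbers add up to $\Lambda\lambda^{O(1)}$. There are at most $d$ of them. By the inequality of arithmetic and geometric means, their product is at most $(\lambda^{O(1)})^d$.

All sketches thus belong to a family of size $\exp(O(d\log\lambda))$ that depends only on the imports and upper mutations.

**Step 4: from sketches to patterns.** At most $\Lambda^3$ patterns come from subgraphs in which all nodes contain the same terminal mutation. For every other subgraph, Lemma 2(i) applies to all terminal edges.

The sketch tells which haplotypes of $H^+$ are covered. Terminal children of empty components are uncovered, and those of wide components are covered. For a narrow component $Q$ with interval $[x,x')$, the uncovered terminal children are those with site in $[x',x+1]\subseteq(z_Q,z_Q+2)$.

Let $K_Q$ count the low mutations with site in $(z_Q,z_Q+2)$ whose nearest ancestor in $H^+$ lies in $Q$. The uncovered children form a consecutive run in the order of sites, so there are at most $(1+K_Q)^2$ possibilities for them.

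Condition on the imports and upper mutations. Different components correspond to disjoint parts of $T$. For a fixed sketch, $\sum_QK_Q$ is therefore Poisson with mean at most $2\theta|T|$. There are $e^{o(\Lambda)}$ sketches, so a union bound gives $\sum_QK_Q=O(\Lambda)$ for all of them. It follows that

$$\prod_Q(1+K_Q)^2\le\exp(O(d\log\lambda)).$$

There remain $r_1$ vertices of $H_0$ outside $H^+$. For each, we record whether it is covered and its run of uncovered terminal children. This gives $\Lambda^{O(r_1)}=\exp(O(\Lambda/\lambda))$ possibilities.

**Conclusion.** Each region has $\exp(O(\Lambda\log\lambda/\lambda))$ patterns and $\Lambda^{O(1)}$ nodes. CCSs with the same pattern are disjoint, so summing over regions bounds the number of non-full CCSs. The full ones are connected components of $\mathcal G$, and there are at most $L\Lambda^{O(1)}$ of those.

To list the non-full CCSs, start from the closures of single nodes. Repeatedly add a neighbour and take the closure, ignoring full patterns and storing the results in a dictionary. Every non-full CCS is reached through CCSs that it contains. Each has $\Lambda^{O(1)}$ nodes and neighbours, so it is processed in time $n\Lambda^{O(1)}$. One traversal of $\mathcal G$ finds the full CCSs. ∎

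### S-1.5 A long backbone that avoids one family

This section serves both Theorems 2 and 3. Assume $\gamma<1$ and set

$$\eta=\frac{1-\gamma}4,\quad \beta=\frac{\theta\eta}{75},\quad \varepsilon=\frac{\min(\eta,\beta)}{20},\quad m=\lceil\Lambda^{1+\beta}\rceil,\quad h=m^{-4},\quad g=\Lambda^{-1-\beta/3}.$$

Here an event is *old* if its height is at least $h$, and *recent* otherwise.

An old mutation is *clean* if it is thick and no other old event within distance 1 of its site has its point or donor below it. At height $h$, a clean mutation $\mu$ is carried exactly by its descendants. These all have the same sequence within distance 1 of $s_\mu$. The $k$-mers of this sequence on $W_\mu$ form the *line* of $\mu$, and each of them contains $\mu$.

**Reserved mutations.** Divide the genome into $\lfloor L/m\rfloor$ segments of length $m$. In a segment starting at $z$, define the *slots*

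$$Z_j=[z+3+0.4j,\;z+3.1+0.4j],\qquad 0\le j<m.$$

We reserve two classes of mutations, to be revealed later.

- *Class I*: the site is in a slot $Z_j$, and the point is a thick point of family $F_{j\bmod3}$ with height in $[\Lambda^{-\eta},\Lambda^{-\varepsilon}]$.
- *Class II*: for each lineage of $F_3$ at height $g$, fix one descending path from height $g$ to height $g/2$, called a *twig*. The site is in a slot $Z_j$ with $j\equiv1\pmod4$, and the point is a thick point of a twig.

Distinct slots reserved for the same family are at least $1.1$ apart.

**Stage 1: the other old events.** Reveal all old events that are not reserved. A segment is *calm* if each slot is within distance 1 of at most $\lambda^2$ of them. The mean number near a slot is $O(\lambda)$, so by (F1) a segment is calm with probability $1-o(1)$. By Markov's inequality, w.h.p. at least half of the segments are calm.

A point of $T$ is *spoiled* for a slot if one of these nearby events has its point or donor below it. In a calm segment, the spoiled points of height at most $\Lambda^{-\varepsilon}$ have length at most $2\lambda^2\Lambda^{-\varepsilon}=o(1)$ for each slot.

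**Stage 2: markers.** Reveal Class I. By Lemma 3(b)–(d), the unspoiled points reserved for a slot of a calm segment have length at least

$$(\eta-\varepsilon)\lambda/5-o(1)\ge\eta\lambda/6.$$

The slot therefore has an unspoiled Class I mutation, except with probability at most $\Lambda^{-\theta\eta/60}=\Lambda^{-5\beta/4}$. If it has one, then it has one with no Class I mutation of the slot below it. Any such mutation is clean. We call the highest one the *marker* $\mu_j$.

A marker is *high* if its height is at least $\Lambda^{-2\varepsilon}$. A slot has a high marker with probability $1-o(1)$. Indeed, the unspoiled reserved points above that height have length at least $\varepsilon\lambda/6$, while the expected number of ancestor–descendant pairs of Class I mutations in the slot is $O(\lambda\Lambda^{-\varepsilon})$.

A calm segment *succeeds* if every slot has a marker and at least half of the markers with $j\equiv0\pmod4$ are high. Slots are independent given Stage 1, so success has probability at least

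$$\tfrac12\big(1-\Lambda^{-5\beta/4}\big)^m=L^{-o(1)}.$$

There are $L^{1-o(1)}$ calm segments, and they succeed independently. So w.h.p. one succeeds, as in the classical argument for long runs [Erdős and Rényi, 1970]. Fix the first one. Class II mutations and recent events are independent of this choice.

**Stage 3: recent events.** We consider those that meet the chosen segment. By (F2), the expected number of pairs in which one precedes the other is $O(m^2\Lambda h)=o(1)$. So w.h.p. there is no such pair. A sample below a recent import then has, on the segment, the donor's sequence from height $h$ inside the tract and the recipient's sequence from height $h$ outside it.

Call a sample *plain* if its lineage has no recent event meeting the segment. The expected fraction of other samples is $O(mh)$, so w.h.p. it is at most $m^{-2}$. By thickness, at least half of the samples below any clean mutation of height at least $g/2$ are plain. If its site is in a slot, its line is therefore a path of $\mathcal G$.

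The length of $T$ below height $h$ is at least $c\Lambda$, by Lemma 3(b). Consider two sets of lineages that hold shares at least $w$ and $w'$ at all heights below $h$. Consider also a set of tracts whose measure is bounded below by a constant. The number of recent imports between these two sets, with such a tract, is Poisson with mean at least

$$c\,\Lambda^{1-\gamma}\,ww'. \tag{2}$$

Let $\mu,\mu'$ be clean mutations in the slots, of height at least $g/2$, with sites $s,s'$ such that $0.3\le s'-s\le0.9$. A *link* from $\mu$ to $\mu'$ is a recent import with recipient below $\mu$, donor below $\mu'$, and tract $(b,b']$ satisfying $s<b<s+0.1$ and $b'>s'+1$.

Take a sample below a link. At position $s-1$ it carries a node of the line of $\mu$, and at position $s'-0.1$ it carries a node of the line of $\mu'$. Its nodes between these positions form a path, and each contains $\mu$ or $\mu'$.

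Markers have shares at least $\Lambda^{-\eta-\varepsilon}$, so for two markers the mean (2) is at least $\Lambda^\eta$. Hence w.h.p. there are links from $\mu_j$ to $\mu_{j+1}$ and to $\mu_{j+2}$ for every even $j$, whenever these markers exist.

The *backbone* is the union of the lines of the even markers and of one link path between each consecutive pair. It is connected, and each of its nodes contains an even marker. No plain sample of $F_3$ carries a marker.

### S-1.6 Theorem 2: independent branches give many testable patterns

For each odd $j$, consider the recent imports with recipient in $F_3$, donor below $\mu_j$, and tract $(b,b']$ such that

$$s_{\mu_j}-1.1<b<s_{\mu_j}-1,\qquad s_{\mu_j}<b'<s_{\mu_j}+0.1.$$

By (2), w.h.p. such an import exists for every odd $j$. Let $i_j$ be a sample below it.

This sample carries the first node of the line of $\mu_j$. It carries no other marker. Indeed, the recipient carries none, and the other markers in the donor's family lie outside the tract.

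For a set $X$ of odd indices, add to the backbone the line of each $\mu_j$ with $j\in X$, together with a link path from $\mu_{j-1}$. The result is connected, and each of its nodes contains an even marker or a marker indexed by $X$. Its pattern therefore contains $i_j$ exactly when $j\in X$. Taking closures gives $N=2^{\lfloor m/2\rfloor}$ CCSs with distinct patterns.

Each pattern $I$ contains the plain samples below $\mu_0$ and misses the plain samples of $F_3$. So $n\Lambda^{-\eta-\varepsilon}/2\le|I|\le5n/6$. When $n/3\le n_1\le2n/3$, the most enriched table with these margins exceeds its mean by

$$\frac{\min\{|I|(n-n_1),\;n_1(n-|I|)\}}{n}\ge\frac n\Lambda.$$

By (F3), $p^\star\le e^{-\sqrt n}<\alpha/N$. Hence $k_0\ge N\ge\exp(\Lambda^{1+3\beta/4})$, and $3\beta/4=\theta(1-\gamma)/400$. ∎

### S-1.7 Theorem 3: the branches can fit a random phenotype

Let $\gamma=0$. We attach branches that cover many large, disjoint groups of samples.

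**Good twigs.** There are between $1/(5g)$ and $3/g$ twigs. We discard two kinds.

- Twigs whose thick points make up less than half of their length. By Lemma 3(d), there are $o(1/g)$ of them.
- Twigs whose top is spoiled for more than $m/100$ slots. Each slot spoils at most $2\lambda^2$ tops, so there are at most $200\lambda^2$ of them.

At least $d=\lfloor1/(6g)\rfloor$ twigs remain. Keep $d$ of them.

For each kept twig, at least $m/10$ indices $j\equiv0\pmod4$ are such that $\mu_j$ is high and the top of the twig is unspoiled for $Z_{j+1}$. Reveal Class II. Each of these slots $Z_{j+1}$ independently contains a Class II mutation on the twig, with probability at least $cg$. The lowest such mutation in the slot is clean. Since $mg\ge\Lambda^{2\beta/3}$, Chernoff's bound shows that w.h.p. every kept twig has at least $cmg$ such clean candidates, in distinct slots.

**Linking the twigs.** A high marker has share at least $\Lambda^{-3\varepsilon}$, and a candidate has share at least $g\Lambda^{-\varepsilon}/2$. Links to candidates in distinct slots have tracts that start in disjoint intervals. By (2), the number of links from the markers $\mu_j$ to the candidates of one twig is Poisson with mean at least

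$$c\,mg\cdot\Lambda\cdot\Lambda^{-3\varepsilon}\cdot g\Lambda^{-\varepsilon}\ge c\,\Lambda^{\beta/3-4\varepsilon}\ge c\,\Lambda^{2\beta/15}.$$

So w.h.p. every kept twig $\ell\in\{1,\dots,d\}$ has a candidate $\nu_\ell$ linked to the backbone.

Choose a set $D_\ell$ of exactly $M=\lceil ng\Lambda^{-\varepsilon}/4\rceil$ plain samples below $\nu_\ell$. These sets are disjoint. Their members carry the line of $\nu_\ell$, but no marker and no other chosen candidate.

For $X\subseteq\{1,\dots,d\}$, let $\mathcal S_X$ be the backbone together with the lines and link paths of the $\nu_\ell$ with $\ell\in X$. It is connected. Its pattern contains $D_\ell$ if $\ell\in X$, and is disjoint from $D_\ell$ otherwise.

**Fitting the labels.** Write $\xi(D)=\sum_{i\in D}(2y_i-1)$. Take $X=\{\ell:\xi(D_\ell)>0\}$ and $I=\mathcal I(\mathcal S_X)$. Then

$$\xi(I)=\sum_{\ell=1}^d\max\{\xi(D_\ell),0\}+\xi\Big(I\setminus\bigcup_\ell D_\ell\Big).$$

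The first term has mean at least $cd\sqrt M$ and variance at most $dM\le n$. The set $I$ depends only on the labels in $\bigcup_\ell D_\ell$. Given these labels, the second term is centred with variance at most $n$. The total $\xi(\{1,\dots,n\})$ also has variance $n$. On the other hand,

$$d^2M/n\ge c\,\Lambda^{1+\beta/3-\varepsilon}\to\infty.$$

By Chebyshev's inequality, w.h.p. the number of cases in $I$ exceeds its hypergeometric mean by

$$\frac12\Big(\xi(I)-\frac{|I|}{n}\,\xi(\{1,\dots,n\})\Big)\ge cd\sqrt M.$$

By (F3), the closure of $\mathcal S_X$ has p-value at most

$$(n+1)\exp\big(-c\Lambda^{1+\beta/3-\varepsilon}\big)\le\exp\big(-\Lambda^{1+\beta/4}\big)=\tau,$$

since $\beta/4=\theta/1200$.

Finally, by Markov's inequality, the conditional probability of this event given the genomes and $n_1$ tends to one in probability. Whenever it exceeds $\alpha$, any threshold of at least $\tau$ has conditional FWER above $\alpha$. ∎

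### S-1.8 Theorem 4: barriers persist under recombination

W.h.p. no tract longer than $\Lambda^2$ meets the genome, so we may delete all such imports from the process. Stretches of length 15 whose left ends are at least $2\Lambda^2$ apart are then met by independent sets of events.

Let $E=90\theta+6(15+\delta)\rho_0$. By Lemma 3(a), a stretch meets no event above height $\Lambda^{-2}$ with probability at least $\Lambda^{-E}$. By (F2), with probability at least $1/2$, none of the lower events that meet it precedes another.

When both conditions hold, every import copies an empty sequence onto an empty sequence within the stretch, and no root-to-leaf path carries two of its mutations. The stretch is then a barrier.

A block of length $m=\lceil\Lambda^{E+4}\rceil$ thus lacks a barrier with probability at most $e^{-c\Lambda^2}$. By a union bound and Lemma 1, w.h.p. every connected subgraph with a non-full pattern lies in two consecutive blocks.

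W.h.p. every such region has $O(m\Lambda)$ events, and hence $O(m\Lambda)$ haplotypes and cells. It therefore has $\Lambda^{O(1)}$ nodes. Patterns are unions of haplotypes, so there are at most $2^{O(m\Lambda)}$ of them in a region. As CCSs with the same pattern are disjoint,

$$|\mathcal C|\le L\,\Lambda^{O(1)}\,2^{O(m\Lambda)}\le\exp\big(\Lambda^{E+6}\big).\qquad∎$$
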